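# Agglomerative Info-Clustering: A Direct Proof without Principal Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan, Al-Bashabsheh and Zhou showed that the info-clustering hierarchy of finitely many random variables with finite entropies is obtained by repeatedly merging the maximal subsets of largest normalized total correlation, and that these subsets can be read off from minimum norm bases. We give a short proof of their two theorems in full, assuming only the submodularity of entropy. The characterization of one merging step follows from two identities for a single slack function. The validity of repeating the step, and the existence of the hierarchy itself, follow from one lemma on optimal partitions. The proof needs no Dilworth truncation, fundamental partition, principal sequence, or principal sequence of partitions.

**Index Terms**

multivariate mutual information; total correlation; agglomerative clustering; submodularity; minimum norm base

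## I. Introduction

A hierarchy of clusters can be built from the top by splitting, or from the bottom by merging. In info-clustering [2], the objects are random variables (RVs), and a cluster is a maximal subset whose multivariate mutual information (MMI) [3] exceeds a threshold. Since the MMI is a minimum over partitions, its definition suggests how to split a set. It is less clear which sets to merge.

Chan, Al-Bashabsheh and Zhou [1] answered this with two theorems. By [1, Theorem 5.1], the largest MMI of a subset equals the largest normalized total correlation of a subset, and the optimal value and maximal optimal subsets are given by certain minimum norm bases. By [1, Theorem 5.2], applying this rule repeatedly to the merged RVs produces the whole hierarchy.

Their proof, the only one we know for the general statements, builds on five earlier results:

1. the hierarchical structure of the clusters [1, Proposition 2.1];
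2. the lattice of optimal partitions for the MMI and the characterization of its finest element, the fundamental partition [1, Proposition 3.1];
3. the principal sequence and its equivalence to the minimum norm base [1, Propositions 4.1 and 4.2];
4. Narayanan's theorem [4] on the optimal partitions of the Dilworth truncation [1, Proposition A.1];
5. the identification of the clusters with the principal sequence of partitions [1, Proposition A.2].

It is natural to ask how much of this theory the two theorems require.

In this work, we replace all five results by two lemmas, each proved in a few lines. The original proof starts from the last critical value of the hierarchy and follows it through the two principal sequences to the minimum norm bases. We instead define a candidate value from the bases and verify it directly. The base inequalities make a certain slack function non-negative, and the zeros of this function identify the maximizers of the MMI and of the normalized total correlation at once. In particular, the first theorem no longer depends on the hierarchy.

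The elementary steps have the following precedents.

- The identity (B.3) is Watanabe's decomposition of total correlation [5] with a linear term added. Mukherjee, Kashyap and Sankarasubramaniam [6] showed that optimality of the partition into singletons need only be tested against partitions with one non-singleton block. Their criterion already implies that the two information measures agree on a maximizer of the normalized total correlation.
- For graphs, the corresponding relation between strength and fractional arboricity is classical [7]. The closest argument to ours is that of Cen, Fleischmann, Li, Li and Panigrahi [8], who build the cut hierarchy of a graph by contracting dense sets (see also [9]). The base case of their Lemma 3.5 is the graph version of our use of (B.3). Their Lemma 3.4 and Fact 4.1 are graph analogues of our Lemma 3.1 and its application to merged RVs.
- Lemma 4.1 and its exchange argument are due to Fujishige [10]. It is the only part of that theory we need, and we include its proof.
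- Indexing subsets by their least element, and the bookkeeping for (5.6a) and (5.7a), follow [1].

Our contribution is the short route from the definitions to the complete theorems. The theorems and the algorithm belong to [1], and none of the results cited above is assumed in our proofs.

Section II gives the definitions. Sections III and IV state the two lemmas, Section V states the main results, and Section VI concludes. All proofs are in Appendices A and B.

## II. Problem formulation

Let $V:=\{1,\dots,n\}$ with $n>1$, and let $\mathsf Z_i$, $i\in V$, be discrete RVs with finite entropies. Write $\mathsf Z_B:=(\mathsf Z_i\mid i\in B)$ and $h(B):=H(\mathsf Z_B)$. The only property of $h$ that we use is *submodularity*,

$$h(B_1)+h(B_2)\ge h(B_1\cup B_2)+h(B_1\cap B_2)\qquad\text{for } B_1,B_2\subseteq V, \tag{2.1}$$

so all the results hold for any real-valued submodular function $h$.

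For $C\subseteq V$ with $|C|>1$, let $\Pi'(C)$ be the set of partitions of $C$ into at least two non-empty blocks. The MMI is

$$I(\mathsf Z_C):=\min_{\mathcal P\in\Pi'(C)}I_{\mathcal P}(\mathsf Z_C),\qquad I_{\mathcal P}(\mathsf Z_C):=\frac{\sum_{A\in\mathcal P}h(A)-h(C)}{|\mathcal P|-1}. \tag{2.2}$$

A minimizer is called an *optimal partition* of $C$. The *clusters* at threshold $\gamma\in\mathbb R$ are

$$\mathcal C_\gamma(\mathsf Z_V):=\operatorname{maximal}\{C\subseteq V\mid |C|>1,\ I(\mathsf Z_C)>\gamma\}, \tag{2.3}$$

where "maximal" selects the inclusion-wise maximal members of a family. The next proposition fixes the notation for the hierarchy.

**Proposition 2.1 ([2])** *There are an integer $N\ge1$, values $-\infty=\gamma_0<\gamma_1<\dots<\gamma_N<\gamma_{N+1}=\infty$, and partitions*

$$\mathcal P_0=\{V\},\quad \mathcal P_1,\quad\dots,\quad \mathcal P_N=\{\{i\}\mid i\in V\}$$

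*of $V$, each strictly refining the previous one, such that $\mathcal C_\gamma(\mathsf Z_V)$ consists of the non-singleton blocks of $\mathcal P_\ell$ for every real $\gamma\in[\gamma_\ell,\gamma_{\ell+1})$.* □

PROOF See Appendix A. ■

**Example 1** For independent uniform bits $\mathsf X_a$ and $\mathsf X_b$, let

$$\mathsf Z_1=\mathsf Z_2:=\mathsf X_a,\qquad \mathsf Z_3:=\mathsf X_b,\qquad \mathsf Z_4:=\mathsf X_a\oplus\mathsf X_b. \tag{2.4}$$

The MMI is $1$ on $\{1,2\}$. It is $\frac12$ on $\{1,3,4\}$, $\{2,3,4\}$ and $V$, and $0$ on the other sets of size at least two. Hence $N=2$, $\gamma_1=\frac12$, $\gamma_2=1$, and $\mathcal P_1=\{\{1,2\},\{3\},\{4\}\}$. □

## III. Optimal partitions

A partition *splits* a set if at least two of its blocks meet the set. The first lemma says that an optimal partition never splits a subset of larger MMI.

**Lemma 3.1** *If an optimal partition of $C$ splits $A\subseteq C$, then $I(\mathsf Z_A)\le I(\mathsf Z_C)$.* □

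PROOF See Appendix A. ■

The lemma could be deduced from the theory of the fundamental partition in [3]. We prove it directly by merging the blocks that meet $A$.

## IV. Minimum norm base

Let $f$ be a submodular function on the subsets of a finite set $U$, and suppose it is *normalized*, i.e., $f(\emptyset)=0$. For $x\in\mathbb R^U$, write $x(B):=\sum_{i\in B}x_i$. The vector $x$ is a *base* of $f$ if

$$x(B)\le f(B)\quad\text{for all } B\subseteq U,\qquad\text{and}\qquad x(U)=f(U). \tag{4.1}$$

The bases form a non-empty¹ closed convex set, so exactly one of them has the smallest Euclidean norm. It is called the *minimum norm base*. A set $B$ is *tight* for a base $x$ if $x(B)=f(B)$.

**Lemma 4.1 ([10])** *If $x$ is the minimum norm base of a normalized submodular function, then $\{i\in U\mid x_i\le\lambda\}$ is tight for every $\lambda\in\mathbb R$.* □

PROOF See Appendix A. ■

¹ The usual greedy vector is a base. Label $U$ as $[m]:=\{1,\dots,m\}$ and put $x_i:=f([i])-f([i-1])$, so that $x(U)=f(U)$. For $i\in B$, submodularity gives $x_i\le f(B\cap[i])-f(B\cap[i-1])$. Summing over $i\in B$ gives $x(B)\le f(B)$.

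## V. Main results

The theorems and equations (5.1)–(5.7) are numbered as in [1]. Define

$$I^*(\mathsf Z_V):=\max\{I(\mathsf Z_C)\mid C\subseteq V,\ |C|>1\}, \tag{5.1a}$$

$$\mathcal C^*(\mathsf Z_V):=\operatorname{maximal}\{C\subseteq V\mid |C|>1,\ I(\mathsf Z_C)=I^*(\mathsf Z_V)\}. \tag{5.1b}$$

The *normalized total correlation* is the value of $I_{\mathcal P}$ at the partition into singletons:

$$J_{\mathrm T}(\mathsf Z_C):=\frac{\sum_{i\in C}h(\{i\})-h(C)}{|C|-1}. \tag{5.2}$$

The first theorem describes one merging step. A minimum over the empty set is taken to be $+\infty$.

**Theorem 5.1 ([1])** *For $j\in V$, let $U_j:=\{i\in V\mid i>j\}$ and*

$$g_j(B):=h(B\cup\{j\})-\sum_{i\in B\cup\{j\}}h(\{i\})\qquad\text{for } B\subseteq U_j.$$

*Each $g_j$ is normalized and submodular. If $x^{(j)}$ denotes its minimum norm base, then*

$$I^*(\mathsf Z_V)=\max_{C\subseteq V:|C|>1}J_{\mathrm T}(\mathsf Z_C), \tag{5.3a}$$

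$$I^*(\mathsf Z_V)=-\min_{j\in V}\min_{i\in U_j}x^{(j)}_i, \tag{5.3b}$$

$$\mathcal C^*(\mathsf Z_V)=\operatorname{maximal}\ \operatorname*{arg\,max}_{C\subseteq V:|C|>1}J_{\mathrm T}(\mathsf Z_C), \tag{5.4a}$$

$$\mathcal C^*(\mathsf Z_V)=\operatorname{maximal}\Big\{\{j^*\}\cup\operatorname*{arg\,min}_{i\in U_{j^*}}x_i^{(j^*)}\ \Big|\ j^*\in\operatorname*{arg\,min}_{j\in V}\min_{i\in U_j}x_i^{(j)}\Big\}. \tag{5.4b}$$

□

PROOF See Appendix B. ■

**Example 2** For the RVs in (2.4), the minimum norm bases on $U_1=\{2,3,4\}$, $U_2=\{3,4\}$ and $U_3=\{4\}$ are

$$x^{(1)}=(-1,-\tfrac12,-\tfrac12),\qquad x^{(2)}=(-\tfrac12,-\tfrac12),\qquad x^{(3)}=(0).$$

The unique smallest entry is $x^{(1)}_2=-1$. Therefore $I^*(\mathsf Z_V)=1$ and $\mathcal C^*(\mathsf Z_V)=\{\{1,2\}\}$. □

The second theorem shows that every level of the hierarchy arises from such a step.

**Theorem 5.2 ([1])** *Fix $1\le\ell\le N$ in Proposition 2.1. Index the blocks of $\mathcal P_\ell$ by a set $U$, and merge the RVs in each block:*

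$$\mathcal P_\ell=\{C_j\mid j\in U\},\qquad \mathsf Z'_j:=\mathsf Z_{C_j}. \tag{5.5}$$

*Then, with $\bigcup\mathcal F$ denoting the union of the members of $\mathcal F$,*

$$\gamma_\ell=\max_{\mathcal F\subseteq\mathcal P_\ell:|\mathcal F|>1}I(\mathsf Z_{\bigcup\mathcal F}), \tag{5.6a}$$

$$\gamma_\ell=I^*(\mathsf Z'_U), \tag{5.6b}$$

$$\mathcal P_{\ell-1}\setminus\mathcal P_\ell=\operatorname{maximal}\Big\{\bigcup\mathcal F\ \Big|\ \mathcal F\in\operatorname*{arg\,max}_{\mathcal F\subseteq\mathcal P_\ell:|\mathcal F|>1}I(\mathsf Z_{\bigcup\mathcal F})\Big\}, \tag{5.7a}$$

$$\mathcal P_{\ell-1}\setminus\mathcal P_\ell=\Big\{\bigcup_{j\in B}C_j\ \Big|\ B\in\mathcal C^*(\mathsf Z'_U)\Big\}. \tag{5.7b}$$

□

PROOF See Appendix B. ■

**Example 3** Continuing Example 2, let $\mathsf Z'_1:=\mathsf Z_{\{1,2\}}$, $\mathsf Z'_2:=\mathsf Z_3$ and $\mathsf Z'_3:=\mathsf Z_4$. The minimum norm bases are now $x^{(1)}=(-\frac12,-\frac12)$ and $x^{(2)}=(0)$. All three blocks therefore merge at $\gamma_1=\frac12$, in agreement with Example 1. □

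Together, the theorems justify the agglomerative procedure of [1]. Start from the partition $\mathcal P_N$ into singletons. Given $\mathcal P_\ell$, apply (5.3b) and (5.4b) to the merged RVs, and obtain $\gamma_\ell$ and $\mathcal P_{\ell-1}$ from (5.6b) and (5.7b). There are $N\le n-1$ rounds, each computing at most $n$ minimum norm bases.

## VI. Conclusion

We have derived both theorems on agglomerative info-clustering directly from submodularity. The minimum norm bases certify the largest MMI through the two identities (B.2) and (B.3). The merging step can be repeated because an optimal partition never splits a subset of larger MMI. The principal sequence and the principal sequence of partitions are not needed for either conclusion.

## Appendix A
## Proofs of preliminary results

PROOF (LEMMA 3.1) Let $\gamma:=I(\mathsf Z_C)$ and let $\mathcal P$ be the given optimal partition. Let $B_1,\dots,B_k$, with $k\ge2$, be its blocks that meet $A$, and let $D\supseteq A$ be their union. Every partition $\mathcal Q$ of $C$, including $\{C\}$, satisfies

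$$\sum_{B\in\mathcal Q}h(B)-h(C)\ge\gamma(|\mathcal Q|-1),$$

with equality for $\mathcal P$. Let $\mathcal Q$ be obtained from $\mathcal P$ by merging $B_1,\dots,B_k$. Subtracting the inequality for $\mathcal Q$ from the equality for $\mathcal P$ gives

$$\sum_{t=1}^k h(B_t)-h(D)\le\gamma(k-1). \tag{A.1}$$

Now enlarge $A$ to $D$ by adjoining $B_1,\dots,B_k$ one at a time. Just before step $t$, the current set meets $B_t$ in $A\cap B_t$. By (2.1), that step increases $h$ by at most $h(B_t)-h(A\cap B_t)$. Hence

$$h(D)-h(A)\le\sum_{t=1}^k\big[h(B_t)-h(A\cap B_t)\big]. \tag{A.2}$$

Adding (A.1) and (A.2) gives $\sum_t h(A\cap B_t)-h(A)\le\gamma(k-1)$. The $k$ non-empty sets $A\cap B_t$ partition $A$, so $I(\mathsf Z_A)\le\gamma$. ■

PROOF (PROPOSITION 2.1) Suppose two clusters at threshold $\gamma$ intersect. An optimal partition of their union has at least two blocks, so it splits one of the two clusters. By Lemma 3.1, the union has MMI larger than $\gamma$, and by maximality the clusters coincide. Thus the clusters, together with the singletons they leave uncovered, form a partition $\mathcal P(\gamma)$ of $V$.

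By (2.3), a cluster lies inside a cluster at any smaller threshold, so $\mathcal P(\gamma)$ can only become finer as $\gamma$ increases. It is a right-continuous step function of $\gamma$, being determined by the finitely many conditions $I(\mathsf Z_C)>\gamma$. It equals $\{V\}$ for small $\gamma$ and the partition into singletons for large $\gamma$. Its successive values and jump points are the required $\mathcal P_\ell$ and $\gamma_\ell$. ■

PROOF (LEMMA 4.1) The function $B\mapsto f(B)-x(B)$ is non-negative and submodular. Its zeros, the tight sets, are therefore closed under union and intersection. They include $\emptyset$ and $U$. Let $T_i$ be the smallest tight set containing $i$.

Suppose $x_k>x_i$ for some $k\in T_i$. Increase $x_i$ and decrease $x_k$ by a small $\epsilon>0$. This increases $x(B)$ only when $B$ contains $i$ but not $k$, and no such $B$ is tight. So the new vector is a base. Its squared norm has changed by $2\epsilon(x_i-x_k+\epsilon)<0$, a contradiction.

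Hence $x_k\le x_i$ for all $k\in T_i$. The set $\{i\mid x_i\le\lambda\}$ is thus the union of the sets $T_i$ over its elements, and so it is tight. ■

## Appendix B
## Proofs of main results

PROOF (THEOREM 5.1) Clearly $g_j(\emptyset)=0$, and submodularity of $g_j$ is (2.1) applied to $B_1\cup\{j\}$ and $B_2\cup\{j\}$. Define

$$\gamma:=-\min_{j\in V}\min_{i\in U_j}x^{(j)}_i,\qquad K_j:=\{j\}\cup\{i\in U_j\mid x_i^{(j)}=-\gamma\}.$$

The non-singleton sets $K_j$ are exactly the sets listed inside the braces of (5.4b), and there is at least one. For non-empty $C\subseteq V$, define the *slack*

$$s(C):=h(C)-\sum_{i\in C}h(\{i\})+\gamma(|C|-1), \tag{B.1}$$

which vanishes on singletons.

First, with $j:=\min C$ and $B:=C\setminus\{j\}$, we have $s(C)=g_j(B)+\gamma|B|$, that is,

$$s(C)=\big[g_j(B)-x^{(j)}(B)\big]+\sum_{i\in B}\big[x^{(j)}_i+\gamma\big]. \tag{B.2}$$

Every bracket is non-negative, by (4.1) and the choice of $\gamma$. Hence $s\ge0$, and $s(C)=0$ implies $C\subseteq K_{\min C}$. Also $s(K_j)=0$ for every $j$, because $K_j\setminus\{j\}=\{i\in U_j\mid x_i^{(j)}\le-\gamma\}$ is tight by Lemma 4.1.

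Second, for $|C|>1$ and $\mathcal P\in\Pi'(C)$, summing (B.1) over the blocks gives

$$(|\mathcal P|-1)\big[I_{\mathcal P}(\mathsf Z_C)-\gamma\big]=\sum_{A\in\mathcal P}s(A)-s(C). \tag{B.3}$$

There are two cases.

- If $s(C)>0$, the right side is negative for the partition into singletons. Hence $I(\mathsf Z_C)\le J_{\mathrm T}(\mathsf Z_C)<\gamma$.
- If $s(C)=0$, the right side is non-negative for every $\mathcal P$ and zero for the partition into singletons. Hence $I(\mathsf Z_C)=J_{\mathrm T}(\mathsf Z_C)=\gamma$.

The second case occurs for every non-singleton $K_j$. So $I$ and $J_{\mathrm T}$ both have maximum $\gamma$, and they have the same maximizers, namely the non-singleton zeros of $s$. This proves (5.3a), (5.3b) and (5.4a). The non-singleton sets $K_j$ are maximizers, and every maximizer lies in one of them. The two families therefore have the same maximal members, which is (5.4b). ■

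PROOF (THEOREM 5.2) For $B\subseteq U$ with $|B|>1$, put $D_B:=\bigcup_{j\in B}C_j$. These are the sets $\bigcup\mathcal F$ in (5.6a). No $D_B$ lies inside a block of $\mathcal P_\ell$, so none lies inside a cluster at threshold $\gamma_\ell$. By (2.3),

$$I(\mathsf Z_{D_B})\le\gamma_\ell. \tag{B.4}$$

Each member of the non-empty family $\mathcal P_{\ell-1}\setminus\mathcal P_\ell$ has the form $D_B$. It is a cluster at every threshold in $(\gamma_{\ell-1},\gamma_\ell)$, so it attains equality in (B.4). Conversely, any $D_B$ attaining equality lies inside a cluster at those thresholds. That cluster is a block of $\mathcal P_{\ell-1}$, and it is not a block of $\mathcal P_\ell$ because it contains $D_B$. Since the members of $\mathcal P_{\ell-1}\setminus\mathcal P_\ell$ are disjoint, they are exactly the maximal sets attaining equality. This proves (5.6a) and (5.7a).

Each non-singleton $C_j$ is a cluster at threshold $\gamma_\ell$, so $I(\mathsf Z_{C_j})>\gamma_\ell\ge I(\mathsf Z_{D_B})$. By Lemma 3.1, an optimal partition of $D_B$ splits no $C_j$ with $j\in B$. The partitions of $D_B$ with this property correspond bijectively to the partitions of $B$, with the same number of blocks and the same block entropies. Therefore

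$$I(\mathsf Z_{D_B})=I(\mathsf Z'_B)\qquad\text{for all } B\subseteq U \text{ with } |B|>1. \tag{B.5}$$

Since $D_B\subseteq D_{B'}$ if and only if $B\subseteq B'$, substituting (B.5) into (5.6a) and (5.7a) gives (5.6b) and (5.7b). ■
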